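# A short proof of convergence for the online knowledge gradient policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the convergence theorems of Ryzhov, Powell and Frazier for the discounted online knowledge gradient (KG) policy with Gaussian rewards. When the rewards are drawn in advance, there is almost surely a discount factor above which KG always settles on the best alternative. This follows in a few lines from the law of large numbers, and it yields both theorems by dominated convergence. A separate short argument covers correlated beliefs and gives a rate.

## 1 Introduction

We study a decision-maker who repeatedly chooses among finitely many alternatives with unknown mean rewards, discounting the future by a factor $\gamma$. The online KG policy of Ryzhov et al. (2012) scores each alternative by adding a bonus for information to its estimated reward, and measures the one with the highest score. For fixed $\gamma$, the policy eventually settles on one alternative, which need not be the best. The main results of that study, Theorems 4.1 and 4.2, say that this defect disappears as $\gamma \nearrow 1$. The expected limiting estimate of the best value becomes correct, and the probability of settling on the best alternative tends to 1.

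The original proof, the only one we know of, passes through seven propositions. It shows that online KG imitates the offline KG policy of Gupta & Miescke (1996) up to a stopping time that diverges as $\gamma \nearrow 1$, and then invokes the consistency theorem for offline KG from Frazier et al. (2008). The period after the stopping time is handled by optional sampling, an embedding of the beliefs in Brownian motions, and the reflection principle.

Related work addresses different questions. Edwards et al. (2017) identify poor decisions made by online KG, particularly with non-Gaussian rewards. The limit $\gamma \nearrow 1$ is studied by Aghion et al. (1991) and Fudenberg & He (2026), but their arguments use the Bayesian optimality of the policy, which KG lacks.

Our approach borrows a standard idea from the analysis of upper confidence bound policies (Auer et al. (2002); Lattimore & Szepesvári (2020), Chapter 7). One finds a level that the score of the best alternative stays above, and that any other score falls below after enough measurements. Zhou et al. (2026) use the minima of scores in a similar spirit to study where regularized greedy policies settle. We also borrow the observation, which underlies the consistency of offline KG in Frazier et al. (2008), that a neglected alternative keeps a positive KG factor. The obstacle is that KG is not an index policy: each score depends on all the other alternatives. We remove this dependence by bounding all the estimates with one random variable that does not involve $\gamma$.

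Our contributions are these: 1) We prove both theorems at full strength, without the offline policy, stopping times, martingales or Brownian motion. No earlier convergence result for KG is used. 2) We obtain a stronger, almost sure statement, which allows any tie-breaking rule and survives a misspecified prior. 3) As a supplement, we extend both theorems to correlated priors, with an explicit error bound.

Section 2 sets up the model, and Section 3 gives the convergence results. Section 4 treats correlated priors and is not needed for Section 3. Proofs are collected in the Appendix.

## 2 Mathematical model

There are $M \geq 2$ alternatives, with independent unknown values $\mu_x \sim \mathcal{N}(\mu_x^0, 1/\beta_x^0)$, where $0<\beta_x^0<\infty$. These values are almost surely distinct, and we write $x_* = \arg\max_x \mu_x$. Measurement errors are Gaussian with known variance $\sigma_\varepsilon^2 = 1/\beta_\varepsilon \in (0,\infty)$.

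We draw all the errors in advance. Let $\varepsilon_{x,j} \sim \mathcal{N}(0,\sigma_\varepsilon^2)$ be independent of each other and of $\mu$, and let the $j$th measurement of $x$ return $\mu_x + \varepsilon_{x,j}$. This is the usual reward-stack construction (Lattimore & Szepesvári (2020), Section 4.6). Each measurement uses a fresh error, so every policy has its usual distribution, while all policies now run on one probability space.

After $k$ measurements of $x$, the posterior mean of $\mu_x$ and the standard deviation of the next change in that mean are

$$m_x(k) = \frac{\beta_x^0\mu_x^0 + \beta_\varepsilon\sum_{j=1}^k(\mu_x+\varepsilon_{x,j})}{\beta_x^0+k\beta_\varepsilon}, \qquad s_x(k) = \sqrt{\frac{1}{\beta_x^0+k\beta_\varepsilon}-\frac{1}{\beta_x^0+(k+1)\beta_\varepsilon}}. \tag{1}$$

Neither sequence depends on the policy. Also, $s_x(k)>0$ and $s_x(k)\to 0$. If $N_x^n$ of the first $n$ measurements go to $x$, the corresponding quantities at time $n$ are $\mu_x^n = m_x(N_x^n)$ and $\tilde\sigma_x^n = s_x(N_x^n)$.

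Let $Z$ be standard Gaussian, with pdf $\phi$ and cdf $\Phi$, and put

$$f(z) = \mathbb{E}(z+Z)^+ = z\Phi(z)+\phi(z).$$

This function is strictly positive and increasing, with $f(0)<1$. For $\gamma\in(0,1)$, let $c_\gamma = \gamma/(1-\gamma)$. The infinite-horizon policy $KG(\gamma)$ measures, at time $n$, an alternative that maximizes the *score*

$$Q_x^n = \mu_x^n + c_\gamma\,\nu_x^{KG,n}, \qquad \nu_x^{KG,n} = \tilde\sigma_x^n\, f\left(-\frac{\left|\mu_x^n-\max_{x'\neq x}\mu_{x'}^n\right|}{\tilde\sigma_x^n}\right). \tag{2}$$

Ties may be broken by any rule based on the past and on independent randomization. We write $P^{KG(\gamma)}$ and $\mathbb{E}^{KG(\gamma)}$ to indicate the policy in use, and let $B$ be the event that $x_*$ is measured infinitely often.

## 3 Convergence of infinite-horizon KG

The only probabilistic estimate we need is a law of large numbers, which involves no policy.

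**Proposition 3.1.** *Almost surely, $m_x(k)\to\mu_x$ for every $x$. Moreover, $R = \max_x\sup_{k\geq 0}|m_x(k)|$ is integrable.*

Call an outcome *regular* if these limits hold and the values $\mu_x$ are distinct. Almost every outcome is regular, and $R$ is finite on every regular outcome.

Whatever the policy does, the absolute difference in (2) lies between $0$ and $2R$. Define

$$a_x(k) = s_x(k)\,f\left(-2R/s_x(k)\right),$$

which is strictly positive and does not depend on $\gamma$. Since $f$ is increasing and $f(0)<1$,

$$m_x(k) + c_\gamma\, a_x(k) \;\leq\; Q_x^n \;\leq\; m_x(k) + c_\gamma\, s_x(k), \qquad \text{where } k=N_x^n. \tag{3}$$

For fixed $\gamma$, both bounds tend to $\mu_x$ as $k\to\infty$. Thus, on a regular outcome,

$$x \text{ is measured infinitely often} \quad\Longrightarrow\quad \mu_x^n\to\mu_x \ \text{ and } \ Q_x^n\to\mu_x. \tag{4}$$

Now consider a level between the two largest true values. The sequence $m_{x_*}(k)$ lies below this level for only finitely many $k$, and a large enough $c_\gamma$ in (3) makes up all of these shortfalls at once. This gives our key result.

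**Theorem 3.1.** *For every regular outcome, there is a $\gamma_0<1$ such that, for all $\gamma\in(\gamma_0,1)$, the policy $KG(\gamma)$ measures $x_*$ at all but finitely many times.*

Taking expectations recovers the known results. Parts (a), (b) and (c) below are, respectively, Proposition 4.1, Theorem 4.1 and Theorem 4.2 of Ryzhov et al. (2012).

**Theorem 3.2.**

*(a) For each $\gamma\in(0,1)$, almost surely, $KG(\gamma)$ measures exactly one alternative $Y_\gamma$ infinitely often.*

*(b)* $\displaystyle\lim_{\gamma\nearrow1}\lim_{n\to\infty}\mathbb{E}^{KG(\gamma)}\left(\max_x\mu_x^n\right) = \mathbb{E}\left(\max_x\mu_x\right)$.

*(c)* $\displaystyle\lim_{\gamma\nearrow1}P^{KG(\gamma)}(B)=1$.

**Remark 3.1.** The proof of Theorem 3.1 uses only the limits $m_x(k)\to\mu_x$ and the uniqueness of $x_*$. By the strong law of large numbers, its conclusion holds almost surely for any fixed $\mu$ with a unique maximum and any i.i.d. errors of mean zero. Part (c) then holds as well. The Gaussian model used to compute the scores therefore need not be correct.

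## 4 Extension to correlated normal priors

Suppose now that $\mu\sim\mathcal{N}(\mu^0,\Sigma^0)$, where $Var(\mu_x-\mu_y)>0$ for $x\neq y$. Let $\mathcal{F}^n$ be generated by the first $n$ decisions and observations. Given $\mathcal{F}^n$, the posterior is $\mathcal{N}(\mu^n,\Sigma^n)$. With $e_x$ denoting the $x$th unit vector, measuring $x$ gives

$$\Sigma^{n+1} = \Sigma^n - b(\Sigma^n,x)\,b(\Sigma^n,x)^T, \qquad b(\Sigma,x) = \frac{\Sigma e_x}{\sqrt{\sigma_\varepsilon^2+\Sigma_{xx}}}. \tag{5}$$

The correlated KG policy of Ryzhov et al. (2012) maximizes $\mu_x^n + c_\gamma\,\nu_x(\mu^n,\Sigma^n)$, where

$$\nu_x(m,\Sigma) = \mathbb{E}\max_{x'}\left(m_{x'}+b_{x'}(\Sigma,x)Z\right) - \max_{x'}m_{x'}. \tag{6}$$

Their convergence theorems are stated only for independent priors. Since $\mu_x^n$ now depends on the measurements of every alternative, we replace (3) by a comparison of scores under the limiting beliefs. Limiting beliefs are a familiar tool in consistency proofs for offline policies (Frazier et al. (2009), Frazier & Powell (2011)).

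The function $z/f(-z)$ is continuous and strictly increasing from $0$ to $\infty$ on $[0,\infty)$. Let $z_\gamma$ be the point where it equals $c_\gamma$, and set

$$\kappa = \sqrt{\sigma_\varepsilon^2+\max_x\Sigma_{xx}^0}, \qquad \lambda_\gamma = \frac{2z_\gamma}{\kappa}.$$

Then $\lambda_\gamma\to\infty$ as $\gamma\nearrow1$. More precisely, the standard tail estimate $f(-z)\sim\phi(z)/z^2$ gives $z_\gamma\sim\sqrt{2\log(1/(1-\gamma))}$.

**Theorem 4.1.** *All three parts of Theorem 3.2 hold for the correlated KG policy. Furthermore, for every $\gamma\in(0,1)$,*

$$0 \leq \mathbb{E}\left(\max_x\mu_x\right) - \lim_{n\to\infty}\mathbb{E}^{KG(\gamma)}\left(\max_x\mu_x^n\right) \leq \frac{\log M}{\lambda_\gamma}. \tag{7}$$

## 5 Conclusion

The convergence of online KG rests on two facts. Along its own sequence of measurements, the best alternative is badly underestimated only finitely often. At each of those points its KG factor has a positive lower bound that does not depend on $\gamma$, so a sufficiently patient policy returns to it.

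The second fact uses the unbounded support of the Gaussian predictive distribution. In the beta-Bernoulli model the KG factor can be exactly zero (Ryzhov et al. (2012), Edwards et al. (2017)), and our argument does not apply.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 3.1

We use Cantelli's classical fourth-moment argument. By (1),

$$m_x(k)-\mu_x = \frac{\beta_x^0(\mu_x^0-\mu_x)+\beta_\varepsilon\sum_{j=1}^k\varepsilon_{x,j}}{\beta_x^0+k\beta_\varepsilon} \sim \mathcal{N}\left(0,\frac{1}{\beta_x^0+k\beta_\varepsilon}\right).$$

Hence $S=\sum_{x}\sum_{k\geq0}(m_x(k)-\mu_x)^4$ has expectation $\sum_x\sum_{k\geq 0}3(\beta_x^0+k\beta_\varepsilon)^{-2}<\infty$. So $S$ is almost surely finite, and its terms tend to zero. Also, $R\leq\max_x|\mu_x|+S^{1/4}$ is integrable. □

### 6.2 Proof of Theorem 3.1

Fix a regular outcome, and choose $\theta$ with $\max_{x\neq x_*}\mu_x<\theta<\mu_{x_*}$. Since $m_{x_*}(k)\to\mu_{x_*}$, only finitely many $k$ satisfy $m_{x_*}(k)\leq\theta$. Since every $a_{x_*}(k)$ is positive and $c_\gamma\to\infty$, there is a $\gamma_0<1$ such that

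$$m_{x_*}(k)+c_\gamma\, a_{x_*}(k)>\theta \qquad \text{for all } k\geq0 \text{ and all } \gamma\in(\gamma_0,1).$$

For any such $\gamma$, (3) gives $Q_{x_*}^n>\theta$ at every time $n$. If some $x\neq x_*$ were measured infinitely often, we would have $Q_x^n\geq Q_{x_*}^n>\theta$ for infinitely many $n$. This contradicts (4), by which $Q_x^n\to\mu_x<\theta$. □

### 6.3 Proof of Theorem 3.2

Throughout, we work on the set of regular outcomes, which has probability 1.

(a) At least one alternative is measured infinitely often. If $x$ and $y$ both are, then $Q_x^n-Q_y^n$ is nonnegative infinitely often and nonpositive infinitely often. By (4) it converges to $\mu_x-\mu_y$. Hence $\mu_x=\mu_y$, and so $x=y$.

(b) Fix $\gamma$. For all large $n$ the policy chooses $Y_\gamma$, so

$$\mu_{Y_\gamma}^n \leq \max_x\mu_x^n \leq \max_x Q_x^n = Q_{Y_\gamma}^n.$$

By (4), $\max_x\mu_x^n\to\mu_{Y_\gamma}$ as $n\to\infty$. By Theorem 3.1, $\mu_{Y_\gamma}\to\mu_{x_*}$ as $\gamma\nearrow1$. All these variables are bounded in absolute value by the integrable variable $R$. Applying dominated convergence twice,

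$$\lim_{\gamma\nearrow1}\lim_{n\to\infty}\mathbb{E}^{KG(\gamma)}\left(\max_x\mu_x^n\right) = \lim_{\gamma\nearrow1}\mathbb{E}\,\mu_{Y_\gamma} = \mathbb{E}\,\mu_{x_*}.$$

(c) By Theorem 3.1, $1_{\{Y_\gamma=x_*\}}\to1$ as $\gamma\nearrow1$. Dominated convergence gives $P^{KG(\gamma)}(B)=P(Y_\gamma=x_*)\to1$. □

### 6.4 Proof of Theorem 4.1

Fix $\gamma$, and let $\mathcal{F}^\infty$ be generated by all the $\mathcal{F}^n$. We use Lévy's upward theorem: if $X$ is integrable, then $\mathbb{E}(X\,|\,\mathcal{F}^n)\to\mathbb{E}(X\,|\,\mathcal{F}^\infty)$ almost surely and in $L^1$. Thus $\mu^n$ converges in both senses to some $\mu^\infty$. By (5), $\Sigma^n$ decreases in the positive semidefinite order, so it has a positive semidefinite limit $\Sigma^\infty$. Taking $X=e^{iu^T\mu}$ for rational vectors $u$ shows that $\mu\sim\mathcal{N}(\mu^\infty,\Sigma^\infty)$ given $\mathcal{F}^\infty$.

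The function in (6) is continuous, and it is nonnegative by Jensen's inequality. Write $\nu_x^\infty=\nu_x(\mu^\infty,\Sigma^\infty)$.

Suppose that $y$ is measured infinitely often. By (5), each of these measurements lowers $\Sigma_{yy}^n$ by at least $(\Sigma_{yy}^\infty/\kappa)^2$, which forces $\Sigma_{yy}^\infty=0$. Therefore $\Sigma^\infty e_y=0$, $\nu_y^\infty=0$ and, almost surely, $\mu_y^\infty=\mu_y$. Comparing the scores of $y$ and $x$ along the times when $y$ is chosen, we obtain in the limit

$$\Delta_x := \mu_y^\infty-\mu_x^\infty \geq c_\gamma\,\nu_x^\infty \geq 0 \qquad \text{for every } x. \tag{8}$$

In particular, $\mu_y=\max_x\mu_x^\infty$. The true values are almost surely distinct, so only one $y=Y_\gamma$ can have this property. This proves part (a). By convergence in $L^1$, we also have

$$\lim_{n\to\infty}\mathbb{E}^{KG(\gamma)}\left(\max_x\mu_x^n\right)=\mathbb{E}\,\mu_{Y_\gamma}. \tag{9}$$

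Next, fix $x$ and put $s=b_x(\Sigma^\infty,x)\geq\Sigma_{xx}^\infty/\kappa$. Note that $b_y(\Sigma^\infty,x)=0$. If $s>0$, keeping only $x'\in\{x,y\}$ in the first maximum of (6) gives $\nu_x^\infty\geq s f(-\Delta_x/s)$. Then (8) yields $\Delta_x/s\geq c_\gamma f(-\Delta_x/s)$, that is, $\Delta_x\geq z_\gamma s$. This last inequality also holds when $s=0$. In both cases, $\Delta_x\geq\lambda_\gamma\Sigma_{xx}^\infty/2$.

Since $\mu_{Y_\gamma}$ almost surely equals the $\mathcal{F}^\infty$-measurable variable $\max_{x'}\mu_{x'}^\infty$,

$$\mathbb{E}\left(e^{\lambda_\gamma(\mu_x-\mu_{Y_\gamma})}\,\middle|\,\mathcal{F}^\infty\right) = \exp\left(-\lambda_\gamma\Delta_x+\tfrac12\lambda_\gamma^2\,\Sigma_{xx}^\infty\right)\leq1.$$

Summing over $x$ and taking expectations gives

$$\mathbb{E}\,e^{\lambda_\gamma(\mu_{x_*}-\mu_{Y_\gamma})}\leq M. \tag{10}$$

By Jensen's inequality, $0\leq\mathbb{E}(\mu_{x_*}-\mu_{Y_\gamma})\leq(\log M)/\lambda_\gamma$. Together with (9), this proves (7) and part (b).

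Finally, let $G$ be the difference between the two largest true values, which is almost surely positive. For any $t>0$, Markov's inequality and (10) give

$$P(Y_\gamma\neq x_*)\leq P(G\leq t)+Me^{-\lambda_\gamma t}.$$

Letting $\gamma\nearrow1$ and then $t\searrow0$ proves part (c). □
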